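\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\IC}{\mathcal{I}C}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\Large\bf A short proof of unique solvability for fractional impulsive differential hemivariational inequalities, with an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give a short and elementary proof of the existence and uniqueness theorem of Weng, Chen, Huang and O'Regan for fractional impulsive differential hemivariational inequalities. The inequality is solved by intersecting weakly compact convex sets, and the coupled system by one contraction in a norm whose weight jumps at the impulses. No pseudomonotone operators, surjectivity theorems or forms of Brouwer's theorem are used. The proof also removes several hypotheses, among them the restriction on the length of the time interval. A convergence result and an application to frictional contact follow.

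\medskip
\noindent{\bf Keywords}: Hemivariational inequality; Fractional impulsive equation; Minty's method; Weighted norm.

\medskip
\noindent{\bf 2020 AMS Subject Classification:} 34A08; 34A37; 47H05; 49J40; 74M15.

\section{Introduction}

Throughout, $Y$, $Z_1$, $Z_2$ are real Banach spaces and $Z_2$ is reflexive. We fix $Q=[0,T]$, an order $0<\kappa\le1$, times $0<\tau_1<\dots<\tau_m<T$, a point $z_0\in Z_1$ and maps
\begin{gather*}
f:Q\times Z_1\times Z_2\to Z_1,\qquad \Theta_j:Z_1\to Z_1,\qquad g:Q\times Z_1\to Z_2^*,\\
A:Q\times Z_2\to Z_2^*,\qquad N:Z_2\to Y,\qquad J:Q\times Y\to\R .
\end{gather*}
The fractional impulsive differential hemivariational inequality (FIDHVI) with these data asks for $z:Q\to Z_1$ and $y:Q\to Z_2$ with
$$
\begin{cases}
{}^{C}D_0^{\kappa}z(t)=f(t,z(t),y(t)), & t\in Q\setminus\{\tau_1,\dots,\tau_m\},\\
z(0)=z_0,\quad z(\tau_j^+)-z(\tau_j^-)=\Theta_j(z(\tau_j^-)), & j=1,\dots,m,\\
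\langle A(t,y(t)),x\rangle+J^\circ(t,Ny(t);Nx)\ge\langle g(t,z(t)),x\rangle, & (t,x)\in Q\times Z_2 .
\end{cases}
$$
Here ${}^{C}D_0^\kappa$ is the Caputo derivative and $J^\circ$ is Clarke's directional derivative. The first two lines are read in the integral form of Definition \ref{def:sol}. The cases $\kappa=1$ and $\Theta_j=0$ give, respectively, impulsive and fractional differential hemivariational inequalities.

Differential equations coupled with variational inequalities were studied systematically by Pang and Stewart \cite{PS}. Zeng et al.\ \cite{ZLM} treated a fractional equation coupled with a hemivariational inequality. Weng et al.\ \cite{W} then introduced FIDHVI, and their main result \cite[Theorem 3.1]{W} says that it has exactly one solution. (Our numbering and comments refer to the arXiv version of \cite{W}.) They check that two operators are pseudomonotone, invoke a surjectivity theorem for the sum, study an integral operator by H\"older estimates, and apply the contraction principle. We know of no other proof of this theorem.

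Several methods are available for the inequality at a fixed time. Mig\'orski et al.\ \cite{MOS} use the surjectivity of set-valued pseudomonotone operators, and Costea and Lupu \cite{CL} use the KKM principle for related problems. Both tools rest on Brouwer's theorem. Han \cite{H1,H2} avoids them by first treating potential operators through minimization and then passing to general operators by a fixed point argument; see also \cite[Section 4.1]{H3}. That approach is set in a Hilbert space with a Lipschitz operator, so it does not cover the hypotheses of \cite{W}.

Our proof works under those hypotheses and has three short steps.
\begin{itemize}
\item[(i)] The inequality is solved by any common point of a family of convex sets. Strong monotonicity lets us choose these sets bounded, so no truncation or approximation is needed. The finite intersection argument and the passage to the limit along lines are due to Minty \cite{M1,M2}, Debrunner and Flor \cite{DF} and Browder \cite{Br}. See Blum and Oettli \cite{BO} for monotone bifunctions, and Crouzeix \cite{Cr} for an elementary treatment of monotone inequalities in finite dimensions.
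\item[(ii)] One comparison estimate, obtained from the mean value theorem, gives uniqueness, Lipschitz dependence on the right-hand side and continuity in time. It is a nonconvex form of a familiar stability argument for variational inequalities, cf.\ Mosco \cite{Mo}.
\item[(iii)] The integral operator is a contraction on the whole of $Q$ in a norm of Bielecki's type \cite{Bi}, once each impulse is counted as an extra unit of time.
\end{itemize}
The devices are thus classical, and our contribution is to combine them into a short complete proof. Besides elementary analysis and the basic rules for Clarke's gradient, we use only the separation theorem, weak compactness in a reflexive space and the contraction principle.

These steps also settle three points left open by the argument in \cite{W}. The surjectivity lemma, as applied there, needs the growth constant $m_J$ of Section 3 to be small, which is not assumed. The piecewise continuity of $y$ is inferred from an estimate at a fixed time, although $A$ and $J$ vary with time. Lastly, the contraction estimate leaves out the impulses and the direct dependence of $f$ on $z$.

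Section 2 fixes the notation and proves two small lemmas. The main theorem is proved in Section 3. Sections 4 and 5 draw consequences for perturbed problems and for frictional contact.

\section{Preliminaries}

For a Banach space $X$, let $\IC(Q;X)$ consist of the functions $Q\to X$ that are continuous except at the points $\tau_j$, where they are left continuous and have right limits. It is a Banach space under the supremum norm $\|\cdot\|_\infty$. We record two of its properties.
\begin{itemize}
\item[(P1)] Let $\Phi:Q\times X\to X'$ be Lipschitz in its second variable, uniformly in the first, with $\Phi(\cdot,a)\in\IC(Q;X')$ for every $a\in X$. Then $\Phi(\cdot,x(\cdot))\in\IC(Q;X')$ for every $x\in\IC(Q;X)$. Indeed, if $x(s)\to a$ as $s\to t$ from one side, then $\Phi(s,x(s))-\Phi(s,a)\to0$.
\item[(P2)] For $u\in\IC(Q;X)$, the function $t\mapsto\int_0^t(t-s)^{\kappa-1}u(s)\,ds$ is continuous on $Q$. Indeed, with $u=0$ at negative times, it equals $\int_0^Tr^{\kappa-1}u(t-r)\,dr$, and dominated convergence applies.
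\end{itemize}

\begin{definition}(\cite{Cl})
For a locally Lipschitz $F:Y\to\R$ and $u,v\in Y$, put
$$
F^\circ(u;v)=\limsup_{u'\to u,\ r\downarrow0}\frac{F(u'+rv)-F(u')}{r},\qquad
\partial F(u)=\{\xi\in Y^*:\langle\xi,\cdot\rangle\le F^\circ(u;\cdot)\}.
$$
We call $\partial F$ \emph{relaxed monotone with constant} $c\ge0$ if
$$\langle\xi-\xi',u-u'\rangle\ge-c\|u-u'\|^2\quad\text{whenever }\xi\in\partial F(u),\ \xi'\in\partial F(u').$$
\end{definition}

The following rules hold for locally Lipschitz $F$ and $G$; see \cite[Propositions 2.1.1, 2.1.2, 2.3.1, 2.3.3 and Theorem 2.3.7]{Cl}.
\begin{itemize}
\item[(C1)] $F^\circ$ is upper semicontinuous on $Y\times Y$. The set $\partial F(u)$ is nonempty, convex and weak$^*$ compact, and $F^\circ(u;v)=\max_{\xi\in\partial F(u)}\langle\xi,v\rangle$.
\item[(C2)] $\partial(F\pm G)(u)\subset\partial F(u)\pm\partial G(u)$.
\item[(C3)] (Lebourg's mean value theorem) $F(u+e)-F(u)=\langle\theta,e\rangle$ for some $r\in(0,1)$ and $\theta\in\partial F(u+re)$.
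\end{itemize}

The first lemma is a special case of the minimax theorem for matrix games. The function minimized in its proof comes from Brown and von Neumann \cite{BN}.

\begin{lemma}\label{lem:matrix}
Let $a$ be a real $n\times n$ matrix with $a_{ik}+a_{ki}\le0$ for all $i,k$. Then there is a probability vector $q\in\R^n$ with $(aq)_i\le0$ for all $i$.
\end{lemma}
\noindent\textbf{Proof.}
Let $q$ minimize the $C^1$ function $|(aq)^+|^2$ over the probability vectors, where $|\cdot|$ is the Euclidean norm and positive parts are taken coordinatewise. Put $p=(aq)^+$. By minimality, $p\cdot aq'\ge p\cdot aq=|p|^2$ for every probability vector $q'$. If $p\ne0$, the choice $q'=p/\sum_ip_i$ gives $p\cdot ap>0$. This is impossible, since $2\,p\cdot ap=\sum_{i,k}p_ip_k(a_{ik}+a_{ki})\le0$. \hfill$\Box$

\medskip
The second lemma extends relaxed monotonicity to gradients of two different functionals.

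\begin{lemma}\label{lem:two}
Let $F_1,F_2:Y\to\R$ be locally Lipschitz, with $\partial F_1$ and $\partial F_2$ relaxed monotone with constant $c$. Put $D=F_1-F_2$. Then, for $\xi_i\in\partial F_i(u_i)$,
$$\langle\xi_1-\xi_2,u_1-u_2\rangle\ge-c\|u_1-u_2\|^2+D(u_1)-D(u_2).$$
\end{lemma}
\noindent\textbf{Proof.}
Put $e=u_1-u_2$. By (C3) and (C2), there are $r\in(0,1)$ and $\theta_i\in\partial F_i(u_2+re)$ with $\langle\theta_1-\theta_2,e\rangle=D(u_1)-D(u_2)$. Relaxed monotonicity gives
$$\langle\xi_1-\theta_1,e\rangle\ge-c(1-r)\|e\|^2,\qquad\langle\theta_2-\xi_2,e\rangle\ge-cr\|e\|^2 .$$
Add the three relations. \hfill$\Box$

\medskip
Let $N$ be linear and bounded. By (C1), the set $N^*\partial J(t,Ny)$ is convex and weak$^*$ compact, with support function $x\mapsto J^\circ(t,Ny;Nx)$. Hence, for $w\in Z_2^*$, the separation theorem shows that the inequality
\begin{equation}\label{eq:hvi}
\langle A(t,y)-w,x\rangle+J^\circ(t,Ny;Nx)\ge0,\quad\forall x\in Z_2,
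\end{equation}
is equivalent to the inclusion
\begin{equation}\label{eq:incl}
A(t,y)+N^*\partial J(t,Ny)\ni w .
\end{equation}

\begin{definition}(\cite[Definition 2.6]{W})\label{def:sol}
A solution of FIDHVI is a pair $(z,y)\in\IC(Q;Z_1)\times\IC(Q;Z_2)$ such that, for all $t\in Q$,
\begin{gather}
z(t)=z_0+\sum_{\tau_j<t}\Theta_j(z(\tau_j))+\frac1{\Gamma(\kappa)}\int_0^t(t-s)^{\kappa-1}f(s,z(s),y(s))\,ds,\label{eq:z}\\
A(t,y(t))+N^*\partial J(t,Ny(t))\ni g(t,z(t)).\label{eq:y}
\end{gather}
\end{definition}

Note that $z(\tau_j)=z(\tau_j^-)$. The formulation \eqref{eq:z} goes back to Fe\v ckan et al.\ \cite{FZW}. Its relation to the differential form for $\kappa<1$ has been disputed, see Webb \cite{We}. The theorem of \cite{W} concerns solutions in the sense of Definition \ref{def:sol}, and we use no other notion.

\section{Existence and uniqueness}

We keep the labels of \cite{W} for the assumptions. All constants are independent of $t\in Q$.
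\begin{itemize}
\item[(Hf)] Each $f(\cdot,z,y)$ is continuous, and
$\|f(t,z_1,y_1)-f(t,z_2,y_2)\|\le M_1(\|z_1-z_2\|+\|y_1-y_2\|)$.
\item[(HI)] Each $\Theta_j$ is Lipschitz with constant $d_j$.
\item[(HA)]
\begin{itemize}
\item[(i)] Each $A(\cdot,y)$ is continuous.
\item[(ii)] The functions $r\mapsto\langle A(t,y+rx),x\rangle$ are continuous on $\R$, and
$$\langle A(t,y_1)-A(t,y_2),y_1-y_2\rangle\ge m_A\|y_1-y_2\|^2 .$$
\end{itemize}
\item[(HN)] $N$ is linear and compact.
\item[(HJ)]
\begin{itemize}
\item[(i)] Each $J(\cdot,u)$ is continuous.
\item[(ii)] Each $J(t,\cdot)$ is locally Lipschitz.
\item[(iii)] $\|\xi\|\le m_J(1+\|u\|)$ for $\xi\in\partial J(t,u)$.
\item[(iv)] $\partial J(t,\cdot)$ is relaxed monotone with constant $c_J$.
\end{itemize}
\item[(Hg)] Each $g(\cdot,z)$ lies in $\IC(Q;Z_2^*)$, and $g(t,\cdot)$ is Lipschitz with constant $m_g$.
\item[(HO)] $\mu:=m_A-c_J\|N\|^2>0$.
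\end{itemize}
Each assumption follows from its namesake in \cite{W}; Remark \ref{rem:weaker} lists what has been dropped. We begin with the inclusion.

\begin{lemma}\label{lem:S}
Assume (HA), (HN), (HJ) and (HO). For every $(t,w)\in Q\times Z_2^*$, inclusion \eqref{eq:incl} has exactly one solution $y=S(t,w)$. The map $S$ is continuous in $t$, and Lipschitz in $w$ with constant $1/\mu$.
\end{lemma}
\noindent\textbf{Proof.}
\emph{Existence.} Fix $t$ and $w$. For each $v\in Z_2$ choose any $\xi_v\in\partial J(t,Nv)$, and put
$$Bv=A(t,v)+N^*\xi_v-w,\qquad h(v,y)=\langle Bv,y-v\rangle+\frac\mu2\|y-v\|^2 .$$
The function $h(v,\cdot)$ is convex and continuous. By (HA)(ii) and (HJ)(iv),
$$h(v,y)+h(y,v)=\mu\|y-v\|^2-\langle By-Bv,y-v\rangle\le0 .$$
The set $K_v=\{y:h(v,y)\le0\}$ is closed and convex, and lies in the ball of radius $2\|Bv\|/\mu$ about $v$. It is therefore weakly compact. Given $v_1,\dots,v_n$, let $q$ be the vector that Lemma \ref{lem:matrix} provides for $a_{ik}=h(v_i,v_k)$. By convexity,
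$$h\Big(v_i,\sum_kq_kv_k\Big)\le(aq)_i\le0,\qquad i=1,\dots,n .$$
So any finitely many of the sets $K_v$ meet, and by compactness some $y$ belongs to all of them.

Take $v=y+rx$ with $x\in Z_2$ and $r>0$. From $h(v,y)\le0$ we get
$$0\le\langle Bv,x\rangle\le\langle A(t,y+rx)-w,x\rangle+J^\circ(t,Ny+rNx;Nx).$$
As $r\downarrow0$, (HA)(ii) and (C1) give \eqref{eq:hvi}, that is, \eqref{eq:incl}. Since $y\in K_0$, we also have
\begin{equation}\label{eq:bound}
\|y\|\le R:=\frac2\mu\Big(\max_{s\in Q}\|A(s,0)\|+m_J\|N\|+\|w\|\Big).
\end{equation}

\emph{Uniqueness and dependence on $(t,w)$.} Let $y_i$ solve \eqref{eq:incl} for $(t_i,w_i)$, $i=1,2$, and put $D=J(t_1,\cdot)-J(t_2,\cdot)$. Subtract the two inclusions and pair with $y_1-y_2$. The strong monotonicity of $A(t_1,\cdot)$ and Lemma \ref{lem:two} yield
\begin{equation}\label{eq:compare}
\mu\|y_1-y_2\|^2\le\langle w_1-w_2+A(t_2,y_2)-A(t_1,y_2),\,y_1-y_2\rangle+D(Ny_2)-D(Ny_1).
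\end{equation}
For $t_1=t_2$ this gives $\mu\|y_1-y_2\|\le\|w_1-w_2\|$, which proves uniqueness and the Lipschitz bound.

For $w_1=w_2=w$, let $E=\{Nv:\|v\|\le R\}$. By \eqref{eq:bound} and \eqref{eq:compare},
$$\mu\|y_1-y_2\|^2\le2R\,\|A(t_1,y_2)-A(t_2,y_2)\|+2\sup_{u\in E}|J(t_1,u)-J(t_2,u)| .$$
Keep $t_2$ fixed and let $t_1\to t_2$. The first term tends to $0$ by (HA)(i). The set $E$ is convex and, by (HN), totally bounded. By (HJ)(iii) and (C3), the functions $J(t,\cdot)$ have a common Lipschitz constant on $E$. Their pointwise convergence (HJ)(i) is therefore uniform on $E$, and the second term tends to $0$ as well. \hfill$\Box$

\begin{theorem}\label{thm:main}
Under (Hf), (HI), (HA), (HN), (HJ), (Hg) and (HO), FIDHVI has exactly one solution $(z,y)\in\IC(Q;Z_1)\times\IC(Q;Z_2)$.
\end{theorem}
\noindent\textbf{Proof.}
Let $z\in\IC(Q;Z_1)$. By Lemma \ref{lem:S}, inclusion \eqref{eq:y} says precisely that $y$ is the function $y_z(t)=S(t,g(t,z(t)))$. Applying (P1) to $g$, $S$ and $f$ in turn, we see that $y_z$ and $f(\cdot,z(\cdot),y_z(\cdot))$ are of class $\IC$. Let $(Pz)(t)$ be the right-hand side of \eqref{eq:z} with $y=y_z$. By (P2), $P$ maps $\IC(Q;Z_1)$ into itself. It remains to show that $P$ has exactly one fixed point.

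For $\lambda>0$, define an equivalent norm on $\IC(Q;Z_1)$ by
$$\|z\|_\lambda=\sup_{t\in Q}e^{-\lambda\rho(t)}\|z(t)\|,\qquad\rho(t)=t+\#\{j:\tau_j<t\}.$$
We have $\rho(t)-\rho(\tau_j)\ge1$ for $\tau_j<t$, and $\rho(t)-\rho(s)\ge t-s$ for $s\le t$. Moreover, $a\mapsto f(s,a,S(s,g(s,a)))$ is Lipschitz on $Z_1$ with constant $L=M_1(1+m_g/\mu)$. Hence
\begin{align*}
e^{-\lambda\rho(t)}\|(Pz_1-Pz_2)(t)\|
&\le\Big(e^{-\lambda}\sum_{j=1}^md_j+\frac L{\Gamma(\kappa)}\int_0^t(t-s)^{\kappa-1}e^{-\lambda(t-s)}ds\Big)\|z_1-z_2\|_\lambda\\
&\le\Big(e^{-\lambda}\sum_{j=1}^md_j+\frac L{\lambda^\kappa}\Big)\|z_1-z_2\|_\lambda .
\end{align*}
Fix $\lambda$ so large that the last bracket is at most $1/2$, and apply the contraction principle. \hfill$\Box$

\begin{remark}\label{rem:weaker}
Theorem \ref{thm:main} contains \cite[Theorem 3.1]{W}. The following hypotheses of that theorem were not used:
\begin{itemize}
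\item[(a)] the smallness condition $T^\kappa M_1m_g<\mu\,\Gamma(\kappa+1)$;
\item[(b)] the bound $\|f(t,z,y)\|\le\phi(t)$ with $\phi\in L^{1/p}(Q)$ and $0<p<\kappa<1$;
\item[(c)] the surjectivity of $N$, which for compact $N$ forces $\dim Y<\infty$ by the open mapping theorem;
\item[(d)] the boundedness of $A(t,\cdot)$ and $\Theta_j$, the separability of the spaces, and the reflexivity of $Y$ and $Z_1$.
\end{itemize}
Also, $A(t,\cdot)$ need only be continuous along lines as in (HA)(ii), and $g$ may jump at the times $\tau_j$.
\end{remark}

\begin{remark}
Compactness of $N$ was used only for continuity in $t$, and there it cannot be omitted. Take $Y=Z_2=L^2(0,1)$ and $N=A(t,\cdot)=I$. Let $J(0,\cdot)=0$ and $J(t,u)=-\int_0^1u(x)\sin(x/t)\,dx$ for $t>0$. By the Riemann--Lebesgue lemma, (HJ) holds, with $c_J=0$. Yet $S(t,0)=\sin(\cdot/t)$ does not tend in norm to $S(0,0)=0$.
\end{remark}

\section{A convergence result}

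The same contraction gives stability, without a Gronwall inequality. For $\delta>0$, let $J_\delta$ satisfy (HJ) and (HO), with constants that may depend on $\delta$. We measure its distance from $J$ as follows.
\begin{itemize}
\item[(HJ$^*$)] There are numbers $V(\delta)\ge0$, tending to $0$ as $\delta\to0$, such that for all $(t,y)\in Q\times Z_2$ and $\zeta_\delta\in N^*\partial J_\delta(t,Ny)$, some $\zeta\in N^*\partial J(t,Ny)$ satisfies $\|\zeta-\zeta_\delta\|\le V(\delta)(1+\|y\|)$.
\end{itemize}
This is weaker than the corresponding assumption in \cite{W}, so the next result contains \cite[Theorem 4.1]{W}.

\begin{theorem}\label{thm:conv}
Let (HJ$^*$) and the assumptions of Theorem \ref{thm:main} hold, and let $(z,y)$ solve FIDHVI. Then
\begin{itemize}
\item[(i)] FIDHVI with $J_\delta$ in place of $J$ has exactly one solution $(z_\delta,y_\delta)$;
\item[(ii)] $\|z_\delta-z\|_\infty+\|y_\delta-y\|_\infty\le CV(\delta)$ for all small $\delta$, with $C$ independent of $\delta$.
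\end{itemize}
\end{theorem}
\noindent\textbf{Proof.}
Part (i) is Theorem \ref{thm:main} for $J_\delta$. For (ii), let $S$, $P$ and $\lambda$ refer to the unperturbed problem, and put $\varepsilon=V(\delta)(1+\|y_\delta\|_\infty)$. By (HJ$^*$), $y_\delta(t)=S(t,w)$ for some $w$ within distance $\varepsilon$ of $g(t,z_\delta(t))$. Lemma \ref{lem:S} then gives
$$\|y_\delta-y_{z_\delta}\|_\infty\le\frac\varepsilon\mu,\qquad\|y_\delta-y\|_\infty\le\frac{\varepsilon+m_g\|z_\delta-z\|_\infty}{\mu}.$$
Since $P$ has Lipschitz constant $1/2$ and fixes $z$, the first bound and (Hf) imply
$$\|z_\delta-z\|_\lambda\le2\|z_\delta-Pz_\delta\|_\lambda\le\frac{2M_1T^\kappa}{\mu\,\Gamma(\kappa+1)}\,\varepsilon .$$
Thus $e_\delta=\|z_\delta-z\|_\infty+\|y_\delta-y\|_\infty$ satisfies $e_\delta\le C_0\varepsilon\le C_0V(\delta)(1+\|y\|_\infty+e_\delta)$, with $C_0$ independent of $\delta$. This proves (ii) as soon as $C_0V(\delta)\le1/2$. \hfill$\Box$

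\section{An application}

We close with the contact model of \cite[Section 5]{W}. In it $N$ is a trace operator, which is compact but not surjective, so the removal of hypothesis (c) in Remark \ref{rem:weaker} is needed.

An elastic body fills a bounded Lipschitz domain $\Omega\subset\R^n$, whose boundary is split into measurable parts $\Sigma_1,\Sigma_2,\Sigma_3$ of positive measure. The body is fixed on $\Sigma_1$, bears an unknown traction $\bm f_2$ on $\Sigma_2$, and may touch a foundation on $\Sigma_3$. Let $\mathbb S^n$ be the space of symmetric matrices and $\bm\varepsilon(\bm v)$ the symmetric gradient of $\bm v$. The subscripts $\nu$ and $\tau$ mark normal and tangential components. Set
$$Z_1=L^2(\Sigma_2;\R^n),\qquad Z_2=\{\bm v\in H^1(\Omega;\R^n):\bm v=\bm0\text{ on }\Sigma_1\},\qquad Y=L^2(\Sigma_3;\R^n).$$
By Korn's inequality, $\|\bm\varepsilon(\bm v)\|_{L^2}$ is an equivalent Hilbert norm on $Z_2$, and we use this norm. The trace $\gamma:Z_2\to Y$ is compact. The hypotheses are as follows.
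\begin{itemize}
\item[$\bm H(\mathbb A)$:] The map $\mathbb A:\Omega\times\mathbb S^n\to\mathbb S^n$ is measurable in $\bm x\in\Omega$, and $\mathbb A(\cdot,\bm0)$ is square integrable. Uniformly in $\bm x$, the map $\mathbb A(\bm x,\cdot)$ is Lipschitz, and strongly monotone with constant $m_{\mathbb A}$.
\item[$\bm H(F)$:] $F:Q\times Z_1\times Z_2\to Z_1$ satisfies (Hf), the $\Theta_j$ satisfy (HI), and $\bm f_0\in\IC(Q;L^2(\Omega;\R^n))$.
\item[$\bm H(j)$:] The functions $j_\nu:\Sigma_3\times\R\to\R$ and $j_\tau:\Sigma_3\times\R^n\to\R$ are measurable in $\bm x$, locally Lipschitz in the second variable $r$, and normalized to vanish at $r=0$. Their generalized gradients are bounded by $\bar c(1+|r|)$ and are relaxed monotone with constants $\alpha_\nu$ and $\alpha_\tau$.
\item[$\bm H(0)$:] $m_{\mathbb A}>\alpha\|\gamma\|^2$, where $\alpha=\max\{\alpha_\nu,\alpha_\tau\}$.
\end{itemize}

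\begin{problem}(\cite[Problem 5.3]{W})\label{pb:contact}
Find a traction and a displacement $(\bm f_2,\bm u)$ solving FIDHVI with a given initial traction $z_0\in Z_1$, with $f=F$ and $N=\gamma$, and with
\begin{gather*}
\langle A\bm u,\bm v\rangle=\int_\Omega\mathbb A(\bm x,\bm\varepsilon(\bm u))\cdot\bm\varepsilon(\bm v)\,d\bm x,\qquad
J(\bm w)=\int_{\Sigma_3}\big(j_\nu(\bm x,w_\nu)+j_\tau(\bm x,\bm w_\tau)\big)\,da,\\
\langle g(t,\bm f_2),\bm v\rangle=\int_\Omega\bm f_0(t)\cdot\bm v\,d\bm x+\int_{\Sigma_2}\bm f_2\cdot\bm v\,da .
\end{gather*}
\end{problem}

\subsection{Existence and uniqueness for the contact problem}

\begin{theorem}\label{thm:contact}
Under $\bm H(\mathbb A)$, $\bm H(F)$, $\bm H(j)$ and $\bm H(0)$, Problem \ref{pb:contact} has exactly one solution.
\end{theorem}
\noindent\textbf{Proof.}
Assumptions (Hf), (HI), (HN), (Hg) and (HA), with $m_A=m_{\mathbb A}$, are immediate. By (C3) and the Cauchy--Schwarz inequality,
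\begin{equation}\label{eq:Jlip}
|J(\bm w)-J(\bm w')|\le C\bar c\,(1+\|\bm w\|+\|\bm w'\|)\,\|\bm w-\bm w'\|,
\end{equation}
where $C$ depends only on $\Sigma_3$. As $J$ does not depend on $t$, this gives (HJ)(i)--(iii).

A locally Lipschitz function is convex exactly when its generalized gradient is monotone \cite[Proposition 2.2.9]{Cl}. On a Hilbert space, $\partial G$ is therefore relaxed monotone with constant $\alpha$ exactly when $G+\frac\alpha2\|\cdot\|^2$ is convex. Since $|\bm w|^2=w_\nu^2+|\bm w_\tau|^2$, this convexity passes from $j_\nu$ and $j_\tau$ to $J$. So (HJ)(iv) and (HO) hold with $c_J=\alpha$, and Theorem \ref{thm:main} applies. \hfill$\Box$

\subsection{A convergence result for the contact problem}

\begin{theorem}
In the setting of Theorem \ref{thm:contact}, let $j_{\nu\delta}$ and $j_{\tau\delta}$ also satisfy $\bm H(j)$ and $\bm H(0)$, with constants that may depend on $\delta$. Suppose that the generalized gradients of $j_{\nu\delta}-j_\nu$ and $j_{\tau\delta}-j_\tau$ are bounded by $\overline V(\delta)(1+|r|)$, where $\overline V(\delta)\to0$ as $\delta\to0$. Then the corresponding solutions satisfy
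$$\|\bm f_{2\delta}-\bm f_2\|_\infty+\|\bm u_\delta-\bm u\|_\infty=O(\overline V(\delta))\quad\text{as }\delta\to0 .$$
\end{theorem}
\noindent\textbf{Proof.}
Estimate \eqref{eq:Jlip} holds for $J_\delta-J$ with $\overline V(\delta)$ in place of $\bar c$. Hence $\partial(J_\delta-J)(\bm w)$ is bounded by $2C\overline V(\delta)(1+\|\bm w\|)$. By (C2), $\partial J_\delta\subset\partial J+\partial(J_\delta-J)$, so (HJ$^*$) holds with $V$ a constant multiple of $\overline V$. Now apply Theorem \ref{thm:conv}. \hfill$\Box$

\end{document}
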